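\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{asmp}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\EB}{\mathbb{E}}
\newcommand{\RB}{\mathbb{R}}
\newcommand{\OM}{\mathcal{O}}
\newcommand{\IM}{\mathcal{I}}
\newcommand{\RM}{\mathcal{R}}
\newcommand{\tx}{\widetilde{x}}
\newcommand{\ts}{\widetilde{\sigma}}
\newcommand{\eps}{\varepsilon}

\title{Delayed Projections without Error Propagation:\\ Short Proofs, Acceleration, and Applications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this work, we revisit the convergence theory of Li and Zhang for stochastic gradient methods that enforce a linear constraint only once every $E$ iterations. Their analysis, like the standard analyses of Local SGD on heterogeneous data, bounds the constraint violation in terms of its own past and then solves the resulting recursion. We show that this recursion is unnecessary, because the basic descent identity already contains a Bregman divergence that cancels the trajectory-dependent part of the violation. This proves the main theorem on delayed projected SGD in under a page, for convex and strongly convex objectives together and for a wider range of step sizes. The theorem on delayed projected SVRG follows by a linear shift of the objective. The same cancellation proves the accelerated theorems, after a necessary correction to the initialization of each stage, and lowers their projection complexity from $\widetilde{\OM}(\kappa^{2/3})$ to $\widetilde{\OM}(\sqrt{\kappa})$.
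\end{abstract}

\section{Introduction}

A linearly constrained problem (LCP) asks for the minimum of a convex function $F$ over a subspace $V=\{x:A^\top x=0\}$. Projected stochastic gradient descent solves it at the price of one projection per iteration, and this price can dominate the running time. Distributed optimization is the leading example. There $V$ is the set on which all devices hold the same model, and a projection is a round of communication.

Li and Zhang~\cite{LZ} studied what happens when up to $E$ gradient steps separate consecutive projections. Their main theorem \cite[Theorems 3.1 and 3.2]{LZ} splits the error of delayed projected SGD (DP-SGD) into an optimization error, a statistical error and a residual error, with noise measured only at the optimum. They then repeat its proof scheme for a variance reduced method, DP-SVRG \cite[Theorem 4.1]{LZ}, and adapt it to an accelerated one, DP-ASVRG \cite[Theorems 5.1 and 5.2]{LZ}. We give a simpler proof of the main theorem and use it to treat the other two methods as well.

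\subsection{Motivation}

Write an iterate as $x_t=y_t+z_t$ with $y_t\in V$ and $z_t\perp V$. Following Stich~\cite{S1}, one proves a descent inequality for $y_t$ with an error $L\|z_t\|^2$. The work lies in controlling $z_t$, which is a sum of gradients taken at earlier points $x_j$. The customary step is to compare these with gradients at $y_j$. That comparison brings back $\|z_j\|^2$, so the bound refers to itself.

Li and Zhang resolve the loop with powers of a $2\times2$ error propagation matrix. The literature on Local SGD, the distributed case of DP-SGD, meets the same loop. Khaled et al.~\cite{KMR} close it by absorption and obtain a coarser bound for convex heterogeneous problems. Koloskova et al.~\cite{Kol} reach the sharp rate through a consensus recursion. Gorbunov et al.~\cite{GHR} build it into a parametric framework that also covers variance reduction. The recent analysis of Patel et al.~\cite{Pat}, under second-order heterogeneity, uses a self-bounding recursion too. Shorter arguments exist when gradient dissimilarity is bounded on the whole space~\cite{WPS}, but no such hypothesis is available here.

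We never evaluate a gradient at $y_j$. The gradient at $x_j$ is compared directly with the gradient at the optimum $x^*$, at the cost of a Bregman divergence $D(x^*,x_j)$. The descent inequality supplies this very divergence with the opposite sign.

\subsection{Our Contribution}

\begin{itemize}
\item We prove the main theorem of~\cite{LZ} from one expansion of a square and one use of the Cauchy--Schwarz inequality (Theorem~\ref{thm:sgd}). The proof has no recursion for $z_t$, no matrix, and no distinction between a simple and a complicated case.
\item One stage of DP-SVRG is a run of DP-SGD on a linearly shifted objective. Hence DP-SVRG needs no variance, descent or residual lemma of its own (Theorem~\ref{thm:svrg}).
\item For DP-ASVRG, the delay and the variance are cancelled by a single term. We recover the rates of~\cite{LZ} with their momentum parameters, and obtain better rates with the classical parameters (Table~\ref{tab}). These results require the correction in Remark~\ref{rem:init}.
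\end{itemize}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|}
\hline
Analysis & Generally Convex $(\mu=0)$ & Strongly Convex $(\mu>0)$\\ \hline
Li and Zhang~\cite{LZ} & $\widetilde\OM\big((L\Delta^2/\eps)^{2/3}\big)$ & $\widetilde\OM(\kappa^{2/3})$\\ \hline
Theorems~\ref{thm:acc-strong} and~\ref{thm:acc-convex} & $\OM\big((L\Delta^2/\eps)^{1/2}\big)$ & $\widetilde\OM(\kappa^{1/2})$\\ \hline
\end{tabular}
\caption{Projections used by DP-ASVRG to reach accuracy $\eps$ with stages of length $m=E>1$. Here $\Delta$ is the initial distance to the optimum and $\kappa=L/\mu$.}
\label{tab}
\end{table}

The ingredients have known origins. Paying for the deviation of inner iterates with Bregman divergences from the optimum is an idea we take from the analysis of random reshuffling by Mishchenko, Khaled and Richt\'arik~\cite{MKR}, which is the closest earlier argument. It rests on the three-point identity~\cite{CT}. Cancelling the SVRG variance with a divergence from the snapshot is due to Allen-Zhu~\cite{AZ}, and the form of the momentum and the restart argument come from ASVRG~\cite{Sha} through~\cite{LZ}. The link between SVRG~\cite{JZ} and linearly perturbed objectives appears in~\cite{Kon}. The step size tuning is standard~\cite{S2,Kol}. What we add is the observation that the whole cost of a delay can be charged to these divergences, through one lemma shared by all three methods.

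\section{The Problem Setup and Notation}

We consider
\[
\min_{x\in V}F(x):=\EB_\xi F(x;\xi),\qquad V=\{x\in\RB^p:A^\top x=0\},
\]
with unbiased gradients, $\EB_\xi\nabla F(x;\xi)=\nabla F(x)$. Let $P$ be the orthogonal projection onto $V$ and let $Q=I-P$.

\begin{asmp}[Smoothness]\label{as:1}
Each $F(\cdot;\xi)$ is convex and has an $L$-Lipschitz gradient.
\end{asmp}

\begin{asmp}[Convexity]\label{as:2}
$F$ is $\mu$-strongly convex on $\RB^p$ for some $\mu\ge0$, and has a minimizer $x^*$ on $V$.
\end{asmp}

Both assumptions hold throughout. They are those of~\cite{LZ}, where convexity of the individual samples is used in Lemma A.3. They imply $\mu\le L$ and $P\nabla F(x^*)=0$. Define
\[
\phi(y)=F(y)-F(x^*),\qquad D(a,x)=F(a)-F(x)-\langle\nabla F(x),a-x\rangle .
\]
Then $\phi(y)=D(y,x^*)$ for $y\in V$, and the definition of $D$ gives the three-point identity
\begin{equation}\label{eq:three}
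\langle\nabla F(x),y-a\rangle=F(y)-F(a)+D(a,x)-D(y,x).
\end{equation}
Our proofs import only two textbook inequalities, valid for all $a,x\in\RB^p$:
\begin{gather}
\tfrac{\mu}{2}\|a-x\|^2\le D(a,x)\le\tfrac L2\|a-x\|^2,\label{eq:quad}\\
\EB_\xi\|\nabla F(x;\xi)-\nabla F(a;\xi)\|^2\le2L\,D(a,x).\label{eq:coco}
\end{gather}
The second is \cite[Theorem 2.1.5]{N} applied to each sample and averaged.

A \emph{delayed run} of length $T$, with step size $\eta>0$ and projection set $\IM\ni0$, is a sequence
\[
x_0\in V,\qquad
x_{t+1}=\begin{cases}P(x_t-\eta g_t)&\text{if }t+1\in\IM,\\ x_t-\eta g_t&\text{otherwise,}\end{cases}
\qquad 0\le t<T,
\]
in which $Pg_t$ has conditional mean $P\nabla F(x_t)$ given the past. Let $\tau(t)$ be the largest element of $\IM$ not exceeding $t$. Projections are at most $E$ steps apart, so $t-\tau(t)\le E-1$ for $t<T$. The components $y_t=Px_t$ and $z_t=Qx_t$ satisfy
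\begin{equation}\label{eq:yz}
y_{t+1}=y_t-\eta Pg_t,\qquad z_t=-\eta\sum_{j=\tau(t)}^{t-1}Qg_j .
\end{equation}
As in the proofs of~\cite{LZ}, every method starts from a projected point $y_0$ and draws a fresh independent sample at each step. We write $\Delta^2=\EB\|y_0-x^*\|^2<\infty$, $F_0=\EB\phi(y_0)$ and $\kappa=L/\mu$. In a minimum, entries with a zero denominator are omitted.

\section{Delayed Projected SGD without Error Propagation}

\subsection{The Algorithm}

DP-SGD \cite[Algorithm 2]{LZ} is the delayed run with $g_t=\nabla F(x_t;\xi_t)$. It returns
\[
\hat y=\frac1{W_T}\sum_{t=0}^{T-1}w_ty_t,\qquad\text{where}\quad\rho=1-\mu\eta,\quad w_t=\rho^{T-1-t},\quad W_T=\sum_{t=0}^{T-1}w_t .
\]
The noise enters through three quantities at the optimum, which we assume finite in this section:
\[
\sigma_\perp^2=\EB\|P\nabla F(x^*;\xi)\|^2,\qquad
\sigma_A^2=\EB\|Q\nabla F(x^*;\xi)\|^2,\qquad
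\ts^2=\sigma_A^2+(E-1)\|\nabla F(x^*)\|^2 .
\]

\subsection{Convergence Analysis}

The analysis uses two lemmas. The first is the usual expansion of a square, kept as an equality.

\begin{lem}[Descent]\label{lem:descent}
Let $a\in V$ be determined before a delayed run starts, and let $r_t=\EB\|y_t-a\|^2$. Then
\[
\EB\langle\nabla F(x_t),y_t-a\rangle=\frac{r_t-r_{t+1}}{2\eta}+\frac\eta2\,\EB\|Pg_t\|^2 .
\]
\end{lem}

The second concerns arbitrary vectors and does not involve $F$. It says that delaying the projections multiplies the usual second moment cost by at most $E$.

\begin{lem}[Residual]\label{lem:residual}
Let $\eta LE\le1$, and let the positive weights $w_t$ satisfy $w_t\le2w_j$ whenever $\tau(t)\le j<t$. For any random vectors $v_0,\dots,v_{T-1}$,
\[
\RM(v):=\sum_{t=0}^{T-1}w_t\,\EB\bigg[\eta\|Pv_t\|^2+L\eta^2\Big\|\sum_{j=\tau(t)}^{t-1}Qv_j\Big\|^2\bigg]\le\eta E\sum_{t=0}^{T-1}w_t\,\EB\|v_t\|^2 .
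\]
\end{lem}

We apply Lemma~\ref{lem:residual} to $g_t-\nabla F(x^*;\xi_t)$. What remains of $g_t$ is an i.i.d.\ sequence, whose cost can be computed exactly. This yields the main theorem.

\begin{thm}\label{thm:sgd}
If $\eta\le\frac1{4LE}$, then DP-SGD satisfies
\begin{equation}\label{eq:main}
\EB\phi(\hat y)+\frac{\EB\|y_T-x^*\|^2}{\eta W_T}\le\frac{\rho^T\Delta^2}{\eta W_T}+2\eta\sigma_\perp^2+2(E-1)L\eta^2\ts^2 .
\end{equation}
Moreover, $\rho^T/W_T\le\min\{1/T,(1-\mu\eta)^T\}$.
\end{thm}

\begin{cor}\label{cor:sgd}
Let $\Delta>0$. With a suitable constant step size,
\begin{align*}
\EB\phi(\hat y)&\le\frac{4LE\Delta^2}{T}+\frac{3\Delta\sigma_\perp}{\sqrt T}+\frac{3\big((E-1)L\ts^2\Delta^4\big)^{1/3}}{T^{2/3}}&&(\mu=0),\\
\EB\phi(\hat y)&\le4LE\Delta^2\exp\Big(-\frac{T}{4\kappa E}\Big)+\widetilde\OM\Big(\frac{\sigma_\perp^2}{\mu T}+\frac{(E-1)L\ts^2}{\mu^2T^2}\Big)&&(\mu>0).
\end{align*}
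\end{cor}

These statements contain Theorems 3.1 and 3.2 of~\cite{LZ}, with the same output and the same noise parameters. The step sizes allowed there satisfy $1/\eta\ge L\max\{10,8(E-1)\}\ge4LE$. The extra hypothesis of their Theorem 3.1 forces $\nabla F(x^*)=0$, in which case $\ts=\sigma_A$.

\section{Variance Reduction via a Linear Shift}

\subsection{Delayed Projected SVRG}

DP-SVRG \cite[Algorithm 3]{LZ} starts from $\tx_0=x_0^0=y_0$ and has $S$ stages. Stage $s$ is a delayed run $x_0^s,\dots,x_m^s$ with
\begin{equation}\label{eq:g}
g_t^s=\nabla F(x_t^s;\xi_t^s)-\nabla F(\tx_s;\xi_t^s)+P\nabla F(\tx_s).
\end{equation}
It ends by setting $x_0^{s+1}=Px_m^s$ and $\tx_{s+1}=W_m^{-1}\sum_{t<m}\rho^{m-1-t}Px_t^s$. The output $\hat y$ is $\frac1S\sum_{s=1}^S\tx_s$ if $\mu=0$, and $\tx_S$ if $\mu>0$.

\subsection{Convergence Analysis}

The vector~\eqref{eq:g} is a plain stochastic gradient of a function that agrees with $F$ on $V$ and whose noise at $x^*$ has second moment at most $2L\phi(\tx_s)$. Theorem~\ref{thm:sgd} therefore applies to each stage, and gives \cite[Theorem 4.1]{LZ}.

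\begin{thm}\label{thm:svrg}
With $\eta=\frac1{8LE}$ and $T=mS$, DP-SVRG satisfies
\begin{align*}
\EB\phi(\hat y)&\le\frac{16LE\Delta^2}{T}+\frac{F_0}{S}&&(\mu=0),\\
\EB\phi(\hat y)&\le(8LE\Delta^2+F_0)\exp\Big(-\frac{T}{8\max\{\kappa E,m\}}\Big)&&(\mu>0).
\end{align*}
\end{thm}

\section{Accelerating without a Residual Error}

\subsection{Accelerated Delayed Projected SVRG}

DP-ASVRG starts from $\tx_0=u_0^0=y_0$. Stage $s$ has a momentum parameter $\theta_s\in(0,1]$. It uses the gradients~\eqref{eq:g} and the updates
\begin{equation}\label{eq:couple}
x_t^s=(1-\theta_s)\tx_s+\theta_su_t^s\quad(0\le t\le m),\qquad u_{t+1}^s=u_t^s-\frac{\eta}{\theta_s}g_t^s\quad(0\le t<m),
\end{equation}
where $u_{t+1}^s$ is projected if $t+1\in\IM$. It ends by setting $u_0^{s+1}=Pu_m^s$ and $\tx_{s+1}=\frac1m\sum_{t=1}^mPx_t^s$. The output $\hat y$ is $\frac1S\sum_{s=1}^S\tx_s$ if $\mu>0$, and $\tx_S$ if $\mu=0$.

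\begin{rem}[A correction]\label{rem:init}
This is \cite[Algorithm 4]{LZ} with one change. The listing there resets $x_0^s$ to $\tx_s$, whereas the proof of \cite[Lemma E.3]{LZ} uses the coupling~\eqref{eq:couple} at every $t$, including $t=0$. We follow the proof, and we prove no rate for the listed reset.

Some correction is unavoidable. With the listed reset, $m=E=1$ and $A=0$, the snapshots obey
\[
\tx_{s+1}=\tx_s-\eta\nabla F(\tx_s)+\frac{\theta_s(1-\theta_{s-1})}{\theta_{s-1}}(\tx_s-\tx_{s-1}),
\]
which is the heavy-ball method with a predetermined schedule. Ma and Zhang~\cite{MZ} show that its last iterate has worst-case error $\Omega(S^{-\alpha}/\log S)$ on smooth convex functions, where $\alpha=(1+\sqrt5)/2$. This excludes the rate $\OM(S^{-2})$ of \cite[Theorem 5.2]{LZ}. None of our proofs depends on~\cite{MZ}.
\end{rem}

The next lemma is the stage inequality one would have without any delay. The interval $E$ appears only in its hypotheses.

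\begin{lem}[One stage]\label{lem:stage}
Let $F_s=\EB\phi(\tx_s)$ and $U_s=\EB\|u_0^s-x^*\|^2$. If $\theta_s\le1-2\eta LE$, then
\begin{equation}\label{eq:stage}
F_{s+1}\le(1-\theta_s)F_s+\frac{\theta_s^2}{2\eta m}(U_s-U_{s+1}).
\end{equation}
If instead $\theta_s\ge4\eta LE$, the same bound holds with $F_s$ in place of $(1-\theta_s)F_s$.
\end{lem}

Li and Zhang inflate the momentum by means of $\delta=9(E^2-1)\eta^2L^2$ in order to offset the residual error. By Lemma~\ref{lem:stage} this is unnecessary. In each theorem below, part (a) uses the classical momentum and gives the better rate. Part (b) shows that their momentum is covered too. Its step size is the one chosen in their proof, up to constants and a logarithm.

\subsection{Analysis for Strongly Convex Objectives}

\begin{thm}[Strongly convex case]\label{thm:acc-strong}
Let $\mu>0$. DP-ASVRG satisfies $\EB\phi(\hat y)\le F_0/2$ in each of the following cases.
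\begin{enumerate}
\item[(a)] $\eta=\min\{\frac1{4LE},\frac1{4\mu m}\}$, $\theta_s\equiv\sqrt{\eta\mu m}$, and $S\ge8\max\{1,\sqrt{\kappa E/m}\}$.
\item[(b)] $\eta L=\min\big\{\frac1{12E},\frac{\kappa}{16m},\big(\frac{m}{\kappa(E^2-1)^2}\big)^{1/3}\big\}$, $\theta_s\equiv2\delta+\sqrt{4\delta^2+\eta\mu m}$, and
\[
S\ge16\max\{1,\sqrt{\kappa E/m}\}+76K,\qquad K=\kappa^{2/3}\Big(\frac{E^2-1}{m^2}\Big)^{1/3}.
\]
\end{enumerate}
\end{thm}

With $\IM=\{0,E,2E,\dots\}$ and $m\ge E$, a stage uses $\OM(m/E)$ projections. Restarting case (a) thus reaches accuracy $\eps\le F_0/2$ with
\[
\OM\Big(\max\Big\{\frac mE,\sqrt{\frac{\kappa m}{E}}\Big\}\log\frac{F_0}{\eps}\Big)
\]
projections. For $m=E$ this is $\widetilde\OM(\sqrt\kappa)$, whatever the value of $E$.

\subsection{Analysis for General Convex Objectives}

\begin{thm}[Generally convex case]\label{thm:acc-convex}
Let $\mu=0$.
\begin{enumerate}
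\item[(a)] If $\eta=\frac1{4LE}$ and $\theta_s=\frac2{s+4}$, then
\[
\EB\phi(\hat y)\le\frac{8}{(S+3)^2}\Big(F_0+\frac{LE\Delta^2}{m}\Big).
\]
\item[(b)] Let $1/\eta=12L\max\{E,\sqrt{(E^2-1)S}\}$ and $\theta_0=1-\frac{2\eta L}{1-\eta L}$. For $s\ge1$, let $\theta_s$ be the positive root of $\theta_s^2=\theta_{s-1}^2\frac{1-\theta_s+\delta}{1-\delta}$. Then
\[
\EB\phi(\hat y)=\OM\Big(\frac{F_0}{S^2}+\frac{LE\Delta^2}{mS^2}+\frac{\sqrt{E^2-1}\,L\Delta^2}{mS^{3/2}}\Big).
\]
\end{enumerate}
\end{thm}

\section{Applications in Federated Optimization}

Suppose $n$ devices minimize $f=\frac1n\sum_kf_k$, where $f_k=\EB f(\cdot;\xi^{(k)})$ is $\mu$-strongly convex, each sample loss is convex and $L$-smooth, and the devices sample independently. Take $F(x;\xi)=\sum_kf(x^{(k)};\xi^{(k)})$ and $V=\{x^{(1)}=\dots=x^{(n)}\}$. Then $P$ averages the blocks and DP-SGD is Local SGD. Let $x^\circ$ minimize $f$, let $B$ be its distance from the initial model, and put
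\[
\sigma_*^2=\frac1n\sum_k\EB\|\nabla f(x^\circ;\xi^{(k)})-\nabla f_k(x^\circ)\|^2,\qquad\zeta_*^2=\frac1n\sum_k\|\nabla f_k(x^\circ)\|^2 .
\]
We have $\Delta^2=nB^2$, $\|\nabla F(x^*)\|^2=n\zeta_*^2$ and $\sigma_\perp^2+\sigma_A^2=n(\sigma_*^2+\zeta_*^2)$, while independence gives $\sigma_\perp^2=\sigma_*^2$. Dividing~\eqref{eq:main} by $n$ proves the following.

\begin{cor}[Local SGD]
For $\eta\le\frac1{4LE}$, the output $\hat x$ of Local SGD satisfies
\[
\EB f(\hat x)-f(x^\circ)\le\min\Big\{\frac1T,\rho^T\Big\}\frac{B^2}{\eta}+\frac{2\eta\sigma_*^2}{n}+2(E-1)L\eta^2\Big(E\zeta_*^2+\frac{n-1}{n}\sigma_*^2\Big).
\]
\end{cor}

The same division turns Theorems~\ref{thm:svrg}, \ref{thm:acc-strong} and~\ref{thm:acc-convex} into guarantees for Local SVRG and Local ASVRG that involve neither $\sigma_*$ nor $\zeta_*$.

\section{Conclusion and Discussions}

We have shown that a delay of $E$ steps can be treated like an $E$-fold increase in the second moment of gradient differences. The divergence that absorbs this second moment in undelayed methods then absorbs the delay as well.

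\paragraph{Optimal projection complexity.}
Li and Zhang ask whether a method with $E>1$ can match the $\widetilde\Omega(\sqrt\kappa)$ lower bound that they derive from~\cite{AS}. ProxSkip~\cite{Prox} has since attained this order with exact gradients, using a different algorithm and random projection times. Theorem~\ref{thm:acc-strong}(a) shows that DP-ASVRG attains it too, for every prescribed $E$.

\paragraph{Other feasible regions.}
Linearity of $P$ is essential in~\eqref{eq:yz}. Our argument, like that of~\cite{LZ}, does not address inequality constraints.

\begin{thebibliography}{99}\small
\bibitem{AZ} Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. In \emph{STOC}, 2017.
\bibitem{AS} Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. In \emph{NeurIPS}, 2015.
\bibitem{CT} G. Chen and M. Teboulle. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. \emph{SIAM J. Optim.}, 3(3):538--543, 1993.
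\bibitem{GHR} E. Gorbunov, F. Hanzely, and P. Richt\'arik. Local SGD: Unified theory and new efficient methods. In \emph{AISTATS}, 2021.
\bibitem{JZ} R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. In \emph{NeurIPS}, 2013.
\bibitem{KMR} A. Khaled, K. Mishchenko, and P. Richt\'arik. Tighter theory for Local SGD on identical and heterogeneous data. In \emph{AISTATS}, 2020.
\bibitem{Kol} A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, and S. U. Stich. A unified theory of decentralized SGD with changing topology and local updates. In \emph{ICML}, 2020.
\bibitem{Kon} J. Kone\v{c}n\'y, H. B. McMahan, D. Ramage, and P. Richt\'arik. Federated optimization: Distributed machine learning for on-device intelligence. arXiv:1610.02527, 2016.
\bibitem{LZ} X. Li and Z. Zhang. Delayed projection techniques for linearly constrained problems: Convergence rates, acceleration, and applications. arXiv:2101.01505, 2021.
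\bibitem{MZ} J. Ma and J. Zhang. A lower bound for the heavy-ball method on smooth convex functions. arXiv:2609.08656, 2026.
\bibitem{MKR} K. Mishchenko, A. Khaled, and P. Richt\'arik. Random reshuffling: Simple analysis with vast improvements. In \emph{NeurIPS}, 2020.
\bibitem{Prox} K. Mishchenko, G. Malinovsky, S. U. Stich, and P. Richt\'arik. ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally! In \emph{ICML}, 2022.
\bibitem{N} Y. Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{Pat} K. K. Patel, R. Islamov, S. U. Stich, A. Lucchi, E. Gorbunov, and L. Wang. What's in a smoothness constant? Tighter rates for Local SGD with bounded second-order heterogeneity. arXiv:2607.14731, 2026.
\bibitem{Sha} F. Shang, L. Jiao, K. Zhou, J. Cheng, Y. Ren, and Y. Jin. ASVRG: Accelerated proximal SVRG. In \emph{ACML}, 2018.
\bibitem{S1} S. U. Stich. Local SGD converges fast and communicates little. In \emph{ICLR}, 2019.
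\bibitem{S2} S. U. Stich. Unified optimal analysis of the (stochastic) gradient method. arXiv:1907.04232, 2019.
\bibitem{WPS} B. Woodworth, K. K. Patel, and N. Srebro. Minibatch vs Local SGD for heterogeneous distributed learning. In \emph{NeurIPS}, 2020.
\end{thebibliography}

\appendix
\begin{center}{\huge\textbf{Appendix}}\end{center}

\section{Proof of Delayed Projected SGD}

\subsection{Descent Lemma}
\begin{proof}[Proof of Lemma~\ref{lem:descent}]
By~\eqref{eq:yz}, $r_{t+1}=r_t-2\eta\EB\langle Pg_t,y_t-a\rangle+\eta^2\EB\|Pg_t\|^2$. In the inner product, replace $Pg_t$ by its conditional mean $P\nabla F(x_t)$, and drop $P$ because $y_t-a\in V$.
\end{proof}

\subsection{Residual Lemma}
\begin{proof}[Proof of Lemma~\ref{lem:residual}]
By Cauchy--Schwarz, the squared inner sum is at most $(t-\tau(t))\sum_{j=\tau(t)}^{t-1}\|Qv_j\|^2$. The times $t$ at which a given $j$ occurs all have $\tau(t)=\tau(j)$, so their factors $t-\tau(t)$ are distinct elements of $\{1,\dots,E-1\}$. The total coefficient of $\|Qv_j\|^2$ is therefore at most $L\eta^2\cdot2w_j\cdot\frac{E(E-1)}2\le\eta Ew_j$. The coefficient of $\|Pv_j\|^2$ is $\eta w_j\le\eta Ew_j$.
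\end{proof}

\subsection{Proof of Theorem~\ref{thm:sgd}}
\begin{proof}
Take $a=x^*$ and write $D_t=\EB D(x^*,x_t)$. Lemma~\ref{lem:descent}, identity~\eqref{eq:three} and $D(y_t,x_t)\le\frac L2\|z_t\|^2$ give
\[
2\big(\EB\phi(y_t)+D_t\big)\le\frac{r_t-r_{t+1}}{\eta}+\EB\big[\eta\|Pg_t\|^2+L\|z_t\|^2\big].
\]
By~\eqref{eq:quad} and $\|x_t-x^*\|\ge\|y_t-x^*\|$, we have $\EB\phi(y_t)+D_t\ge\mu r_t$. Subtract this, multiply by $w_t$ and sum. The terms $w_t(\rho r_t-r_{t+1})$ telescope, and by~\eqref{eq:yz},
\begin{equation}\label{eq:sum}
\sum_tw_t\,\EB\phi(y_t)+\sum_tw_tD_t\le\frac{\rho^T\Delta^2-r_T}{\eta}+\RM(g).
\end{equation}

Split $g_t=d_t+\nu_t$ with $\nu_t=\nabla F(x^*;\xi_t)$, so that $\RM(g)\le2\RM(d)+2\RM(\nu)$. Lemma~\ref{lem:residual} applies, since $w_j/w_t\ge\rho^E\ge1-\mu\eta E\ge\frac34$ for $\tau(t)\le j<t$. Together with~\eqref{eq:coco} it gives
\[
2\RM(d)\le4\eta LE\sum_tw_tD_t\le\sum_tw_tD_t ,
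\]
which cancels against the left side of~\eqref{eq:sum}.

The vectors $Q\nu_j$ are i.i.d.\ with mean $\nabla F(x^*)$. A sum of $k\le E-1$ of them has second moment $k\sigma_A^2+k(k-1)\|\nabla F(x^*)\|^2\le(E-1)\ts^2$. Hence
\[
\RM(\nu)\le W_T\big(\eta\sigma_\perp^2+(E-1)L\eta^2\ts^2\big).
\]
Dividing~\eqref{eq:sum} by $W_T$ and using Jensen's inequality proves~\eqref{eq:main}. The last claim holds because $W_T\ge\max\{1,T\rho^T\}$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:sgd}}
\begin{proof}
For $\mu=0$, take
\[
\eta=\min\Big\{\frac1{4LE},\ \frac{\Delta}{\sigma_\perp\sqrt T},\ \Big(\frac{\Delta^2}{(E-1)L\ts^2T}\Big)^{1/3}\Big\}
\]
in~\eqref{eq:main}, and bound $1/\eta$ by the sum of the three reciprocals.

For $\mu>0$, let $N=\frac{\sigma_\perp^2}{\mu T}+\frac{(E-1)L\ts^2}{\mu^2T^2}$. If $N=0$, take $\eta=\frac1{4LE}$. Otherwise let $\lambda=\ln(3+\mu T\Delta^2/N)\ge1$ and $\eta=\min\{\frac1{4LE},\frac\lambda{\mu T}\}$. The two noise terms in~\eqref{eq:main} total at most $2\lambda^2N$. The remaining term is at most $\Delta^2e^{-\mu\eta T}/\eta$. This equals $4LE\Delta^2e^{-T/(4\kappa E)}$ for the first value of $\eta$ and is at most $N$ for the second.
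\end{proof}

\section{Proof of Delayed Projected SVRG}
\begin{proof}[Proof of Theorem~\ref{thm:svrg}]
Condition on the start of stage $s$. The stage is a run of DP-SGD, with output $\tx_{s+1}$, on the convex and $L$-smooth samples
\[
G(x;\xi)=F(x;\xi)-\langle\nabla F(\tx_s;\xi)-P\nabla F(\tx_s),x\rangle .
\]
Their mean $G(x)=F(x)-\langle Q\nabla F(\tx_s),x\rangle$ is $\mu$-strongly convex and equals $F$ on $V$. So $x^*$ and the values of $\phi$ on $V$ are unchanged.

Let $b=\nabla F(x^*;\xi)-\nabla F(\tx_s;\xi)$, so that $\nabla G(x^*;\xi)=b-\EB Pb$. By~\eqref{eq:coco}, the noise parameters of $G$ satisfy
\[
\sigma_\perp^2+\sigma_A^2=\EB\|b\|^2-\|\EB Pb\|^2\le2L\phi(\tx_s).
\]
Also $\ts^2\le E\sigma_A^2$, because $\nabla G(x^*)$ is the mean of $Q\nabla G(x^*;\xi)$. The noise terms in~\eqref{eq:main} thus total at most $2\eta E(\sigma_\perp^2+\sigma_A^2)\le\frac12\phi(\tx_s)$. With $F_s=\EB\phi(\tx_s)$ and $H_s=\EB\|x_0^s-x^*\|^2/(\eta W_m)$, Theorem~\ref{thm:sgd} gives
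\[
F_{s+1}+H_{s+1}\le\tfrac12F_s+\rho^mH_s .
\]

If $\mu=0$, summing over $s$ yields $\sum_{s=1}^SF_s\le F_0+2H_0=F_0+16LE\Delta^2/m$, and Jensen's inequality finishes the proof. If $\mu>0$, each stage contracts $F_s+H_s$ by the factor $\max\{\frac12,\rho^m\}\le\exp\big(-\frac{m}{8\max\{\kappa E,m\}}\big)$, and $H_0\le8LE\Delta^2$.
\end{proof}

\section{Proof of Delayed Projected Accelerated SVRG}

\subsection{Stage Lemma}
\begin{proof}[Proof of Lemma~\ref{lem:stage}]
Either hypothesis implies $\eta LE\le1$. We drop the index $s$ from the iterates and from $\theta_s$. By~\eqref{eq:couple}, $(x_t)$ is a delayed run with step size $\eta$. Take $a=(1-\theta)\tx+\theta x^*$. Then $y_t-a=\theta(Pu_t-x^*)$, so $r_0=\theta^2U_s$ and $r_m=\theta^2U_{s+1}$. Lemma~\ref{lem:descent} and~\eqref{eq:yz} give
\[
\EB\langle\nabla F(x_t),y_{t+1}-a\rangle=\frac{r_t-r_{t+1}}{2\eta}+\frac\eta2\EB\|Pg_t\|^2-\eta\EB\|P\nabla F(x_t)\|^2 .
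\]
Apply~\eqref{eq:three} with the reference points $\tx$ and $x^*$, weighted by $1-\theta$ and $\theta$. The left side becomes
\[
\EB\phi(y_{t+1})-(1-\theta)F_s+B_t-\EB D(y_{t+1},x_t),\qquad B_t:=\EB\big[(1-\theta)D(\tx,x_t)+\theta D(x^*,x_t)\big].
\]
Since $x_t-y_{t+1}=\eta Pg_t+z_t$ is an orthogonal sum and $\eta L\le1$, we have $D(y_{t+1},x_t)\le\frac\eta2\|Pg_t\|^2+\frac L2\|z_t\|^2$. Therefore
\[
\EB\phi(y_{t+1})+B_t\le(1-\theta)F_s+\frac{r_t-r_{t+1}}{2\eta}+\eta\EB\|Pg_t-P\nabla F(x_t)\|^2+\frac L2\EB\|z_t\|^2 .
\]

Let $d_t=\nabla F(x_t;\xi_t)-\nabla F(\tx;\xi_t)$. The difference $g_t-d_t=P\nabla F(\tx)$ lies in $V$ and is fixed during the stage. Hence the variance above is at most $\EB\|Pd_t\|^2$, and $Qg_t=Qd_t$. Summed over $t<m$, the last two terms are at most $\RM(d)$ with unit weights, and so at most $\eta E\sum_t\EB\|d_t\|^2$ by Lemma~\ref{lem:residual}.

If $\theta\le1-2\eta LE$, then~\eqref{eq:coco} gives $\eta E\,\EB\|d_t\|^2\le2\eta LE\,\EB D(\tx,x_t)\le B_t$. If $\theta\ge4\eta LE$, inserting $\nabla F(x^*;\xi_t)$ and using~\eqref{eq:coco} twice gives
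\[
\eta E\,\EB\|d_t\|^2\le4\eta LE\big(\EB D(x^*,x_t)+F_s\big)\le B_t+\theta F_s .
\]
In both cases $\sum_tB_t$ cancels. Divide by $m$ and apply Jensen's inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:acc-strong}}
\begin{proof}
Put $q=\eta\mu m$. In case (a), $\theta=\sqrt q\le\frac12$. In case (b), $\delta\le\frac1{16}$ and $q\le\frac1{16}$, so $\sqrt q\le\theta\le4\delta+\sqrt q\le\frac12$. In both cases $\theta\le1-2\eta LE$. Summing~\eqref{eq:stage} and using $U_0=\Delta^2\le2F_0/\mu$ gives $\theta\sum_{s=1}^SF_s\le(1+\theta^2/q)F_0$. Thus
\[
\EB\phi(\hat y)\le\Big(\frac1\theta+\frac\theta q\Big)\frac{F_0}{S}.
\]
In case (a) the bracket equals $2/\sqrt q=4\max\{1,\sqrt{\kappa E/m}\}$. In case (b) it is at most $2/\sqrt q+4\delta/q$, where
\[
\frac1{\sqrt q}=\max\Big\{\sqrt{\frac{12\kappa E}{m}},4,K\Big\},\qquad\frac\delta q=\frac{9(E^2-1)\kappa\,\eta L}{m}\le9K .
\]
In both cases the bracket is at most $S/2$.
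\end{proof}

\subsection{Proof of Theorem~\ref{thm:acc-convex}}
\begin{proof}
For $s\ge1$ let $\Psi_s=F_s/\theta_{s-1}^2+U_s/(2\eta m)$. By~\eqref{eq:stage}, $\Psi_{s+1}\le\Psi_s$ whenever
\begin{equation}\label{eq:cond}
\theta_s\le1-2\eta LE\qquad\text{and}\qquad(1-\theta_s)/\theta_s^2\le1/\theta_{s-1}^2 .
\end{equation}
If this holds for all $s\ge1$, then $F_S\le\theta_{S-1}^2\Psi_1$.

(a) Condition~\eqref{eq:cond} holds because $\theta_s\le\frac12$ and $(s+2)(s+4)\le(s+3)^2$. Inequality~\eqref{eq:stage} at $s=0$ gives $\Psi_1\le2F_0+2LE\Delta^2/m$, which proves the claim.

(b) Here $\eta LE\le\frac1{12}$ and $\delta\le\frac1{16S}$. We show by induction that $\theta_s\le c_s:=2\delta+\frac2{s+2}$, which is clear for $s=0$. If $\theta_{s-1}\le c_{s-1}$ but $\theta_s>c_s$, then
\[
\theta_s^2=\theta_{s-1}^2\Big(1-\frac{\theta_s-2\delta}{1-\delta}\Big)\le c_{s-1}^2\,\frac{s}{s+2}\le\Big(c_{s-1}\,\frac{s+1}{s+2}\Big)^2\le c_s^2,
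\]
a contradiction. So for $s\ge1$ we have $\theta_s\le\frac18+\frac23\le1-2\eta LE$. The second part of~\eqref{eq:cond} follows from the equation defining $\theta_s$.

Since $\theta_0\ge\frac9{11}\ge4\eta LE$, the second statement of Lemma~\ref{lem:stage} gives $\Psi_1\le2F_0+\Delta^2/(2\eta m)$. Finally $\theta_{S-1}\le c_{S-1}\le3/S$, so
\[
F_S\le\frac9{S^2}\Big(2F_0+\frac{6L\Delta^2}{m}\max\big\{E,\sqrt{(E^2-1)S}\big\}\Big).\qedhere
\]
\end{proof}

\end{document}
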